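\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sb}{\hat{S}^{(b)}}
\newcommand{\FWER}{\mathrm{FWER}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}

\begin{document}
\title{Sequential rejection testing for high-dimensional regression\\
when variable screening is unreliable}
\author{Claude}
\date{Autonomous unpublished manuscript}
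\maketitle

\begin{abstract}
The sequential rejection method of Mandozzi and B\"uhlmann tests clusters of variables in a high-dimensional linear model by screening and testing on $B$ random splits of the sample. If the screening misses an active variable with probability $\delta$, its familywise error rate is at most $\alpha+1-(1-\delta)^B$, which is close to $\alpha$ only if $B\delta$ is small. We show that any $\delta<1$ suffices for control at any level, provided that the data are randomly rotated before each split and the aggregation is recalibrated. The success probability of the screening may even tend to zero at a polynomial rate. Our bound is uniform in the number of variables, their correlations, the coefficients and the noise level, and for the unanimous aggregation rule it is asymptotically exact. With ordinary splits, no rule that rejects on sufficiently small p-values can guarantee a level below $\delta^2$. The proof rests on a version of Borell's noise stability inequality for random projections of a Gaussian matrix.
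\end{abstract}

{\bf Keywords and phrases:} Familywise error rate; Hierarchical testing; Linear model; Noise stability; Random rotation; Sample splitting; Sequential rejection principle; Variable screening.

\section{Introduction}
A common way to obtain p-values in high-dimensional regression is to select variables on one half of the data and to test them on the other half. The error guarantee is then only as good as the selection, and selection is least reliable when the variables are strongly correlated. This paper determines how much reliability is needed.

We work with the model
\begin{equation}\label{mod}
\by=\bx\beta^0+\eps,\qquad \eps\sim\mathcal{N}_n(0,\sigma^2I),
\end{equation}
where $\bx$ is $n\times p$, the dimension $p$ is unrestricted and $\sigma>0$ is unknown. Write $S_0=\{j:\beta^0_j\neq0\}$. For every cluster $C\subseteq\{1,\dots,p\}$ in a collection $\cC$ we test $H_{0,C}:C\cap S_0=\emptyset$. The false hypotheses form the collection $\cF=\{C\in\cC:C\cap S_0\neq\emptyset\}$, and the familywise error rate (FWER) is the probability of rejecting a cluster outside $\cF$.

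\citet{MB15} combine $B$ random sample splits with the sequential rejection principle of \citet{GS10}. Their Theorem~1 states that, if the screened set contains $S_0$ with probability at least $1-\delta$, then
\begin{equation}\label{eq:old}
\FWER\le\alpha+1-(1-\delta)^B .
\end{equation}
This gives asymptotic control when $B\delta\to0$. For highly correlated variables, however, no screening method has a small $\delta$. Suppose, as an extreme case, that $n$ columns coincide and one of them is active. A method that keeps fewer than $n/2$ variables then has $\delta>1/2$ for some position of the active column. The effect is visible in practice: at correlation $0.99$, \citet[Table~3]{MB15} report error rates above $0.9$.

We keep the building blocks of their method, and multiply the data by a random orthogonal matrix before each split. For a Gaussian design with any covariance matrix, this does not change the distribution of a single split, so the screening assumption is exactly the original one. It does change the dependence between splits, with the following consequences.
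\begin{itemize}
\item The FWER can be controlled at any level for every $\delta<1$, and even when $1-\delta=n^{-c}$ with $c<1/4$ (Theorem~\ref{th:main} and Corollary~\ref{co:level}).
\item For the rule which requires all splits to agree, we find the exact limit of the worst-case FWER, for every $\delta$, $B$ and threshold (Theorem~\ref{th:sharp}).
\item Rotation cannot be omitted. With ordinary splits the dependence on $B$ can be removed from \eqref{eq:old}, but the worst-case FWER is at least $\delta^2$ (Theorem~\ref{th:ord} and Proposition~\ref{pr:ord}).
\item After adding a lack-of-fit test, the method detects all clusters with a sufficiently large signal in a Gaussian design, however poor the screening is (Proposition~\ref{pr:power}).
\end{itemize}

\paragraph{Relation to other work.}
Screening followed by testing is due to \citet{WR09}, and aggregation over splits to \citet{MMB09}. Later variants such as multicarving \citep{SRB21} and resampling-based multisplitting \citep{VGF22} gain power, but their guarantees for $\beta^0$ still assume $\delta\to0$. \citet{MB16} prove \eqref{eq:old} for a hierarchical method, and relax the screening assumption under a condition on the sizes of the coefficients. Sharper ways of merging p-values \citep{GS23,GWR24} start from tests that are valid, at least asymptotically, in every split. Group tests that avoid screening either concern the $\ell_1$-sparsest coefficient vector \citep{Me15} or rely on sparsity and design conditions \citep{GRBC21}. We know of no earlier result that gives control at an arbitrary level from an arbitrary screening method with a fixed failure probability.

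Splitting Gaussian data by an orthogonal matrix was proposed by \citet{DNGBW24}. Unlike splitting by added noise \citep{RY23}, it needs no knowledge of $\sigma$. The idea of generating many candidate models so that one of them is correct appears in the repro samples method \citep{WXZ22}, for a specific selection rule.

Our main tool, Proposition~\ref{pr:borell}, is an analogue for random projections of the inequality of \citet{Bo85}. Its closest relatives are the ``it ain't over till it's over'' theorems for functions with small influences \citep{MOO10,EWW22} and the subspace sampling theorem of \citet{KR11}. The proof adapts the martingale approach of \citet{El15}, with a stepwise Taylor expansion in the spirit of \citet{DMN16}.

\paragraph{Outline of the paper.}
Section~\ref{sec:blocks} sets up the method. Section~\ref{sec:FWER} contains the error bounds and the matching lower bounds, and Section~\ref{sec:power} treats power. All proofs are collected in the Appendix.

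\section{The building blocks with rotated splits}\label{sec:blocks}
We treat two settings together.
\begin{itemize}
\item[(F)] The design $\bx$ is fixed and arbitrary.
\item[(G)] The rows of $\bx$ are i.i.d.\ $\mathcal{N}_p(0,\Sigma)$ and independent of $\eps$, with $\Sigma$ arbitrary and unknown.
\end{itemize}
In both, $\cC$ may depend on $\bx$, as it does for hierarchical clustering.

\subsection{Splitting and screening}
Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. For $b=1,\dots,B$, draw an orthogonal $n\times n$ matrix $O^{(b)}$ and an auxiliary random variable $\xi^{(b)}$, used for instance to choose cross-validation folds. These draws are independent of each other and of the data, and their laws do not depend on $b$. Let $O_{in}^{(b)}$ consist of the first $n_1$ rows of $O^{(b)}$, and $O_{out}^{(b)}$ of the others. The \emph{screening half} is $O^{(b)}_{in}(\bx,\by)$ and the \emph{testing half} is $O^{(b)}_{out}(\bx,\by)$.

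The splits are \emph{ordinary} if $O^{(b)}$ is a uniform permutation matrix, and \emph{rotated} if $O^{(b)}$ is Haar distributed. Given $\bx$ and $O^{(b)}$, the two halves are independent and follow model \eqref{mod} with the same $\beta^0$ and $\sigma$. All quantities of split $b$ are computed from the data, $O^{(b)}$ and $\xi^{(b)}$, by a rule that is the same for every $b$.

The screened set $\Sb\subseteq\{1,\dots,p\}$ is a function of the screening half, $O^{(b)}$ and $\xi^{(b)}$. In setting (F) it may also use all of $\bx$. We number the assumptions as \citet{MB15} do.
\begin{itemize}
\item[(A1)] \emph{Sparsity:} $|\Sb|<n/2$.
\item[(A2)] \emph{$\delta$-screening:} $\PP[\Sb\supseteq S_0]\ge1-\delta$, where $0<\delta<1$.
\end{itemize}
The probability in (A2) is over the data and the split. In setting (G), $O(\bx,\by)$ has the law of $(\bx,\by)$ for every orthogonal $O$. Hence a method that sees only its half of the data satisfies (A2) for rotated splits if and only if it does so for ordinary splits. In setting (F) the two versions of (A2) can differ, and we always mean the one for the splits in use.

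\subsection{Testing and multiplicity adjustment}
Split $b$ supplies a p-value $p^{C,(b)}$ for every $C\in\cC$, equal to $1$ if $C\cap\Sb=\emptyset$. It also supplies adjustments $m_C^{(b)}(\cR)\in[1,\infty]$, where $\cR\subseteq\cC$ stands for the clusters rejected so far. We put $1/\infty=0$ and $0\cdot\infty=\infty$. Let $\cG^{(b)}$ be the $\sigma$-field generated by $\bx$, $O^{(b)}$, $\Sb$ and the adjustments of split $b$.
\begin{itemize}
\item[(A3)] \emph{Correct testing:} on the event $\{\Sb\supseteq S_0\}$, we have $\PP[p^{C,(b)}\le t\mid\cG^{(b)}]\le t$ for all $C\in\cC\setminus\cF$ and $t\in(0,1)$.
\item[(A4)] \emph{Monotonicity:} $m_C^{(b)}(\cR)\ge m_C^{(b)}(\cR')$ whenever $\cR\subseteq\cR'$.
\item[(A5)] \emph{Single step:} $\sum_{C\in\cC\setminus\cR}1\{C\cap\Sb\neq\emptyset\}/m_C^{(b)}(\cR)\le1$.
\end{itemize}
Nothing is assumed about the p-values when the screening fails. If the adjustments are computed from $\bx$ and $\Sb$, then (A3) holds for the partial F-test in the screened model on the testing half. It also covers tests that reuse the screening half and are valid given the selection, as in data carving \citep{FST14}. The Bonferroni, Holm, hierarchical and inheritance adjustments satisfy (A4) and (A5) \citep[Section~4]{MB15}. We use (A5) only for $\cR=\cF$.

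\subsection{Aggregation and the procedure}\label{sec:proc}
Fix a threshold $\tau\in(0,1)$ and an integer $0\le\ell<B$. Split $b$ \emph{supports} $C$ given $\cR$ if
\begin{equation}\label{eq:support}
p^{C,(b)}m_C^{(b)}(\cR)\le\tau .
\end{equation}
Set $\cR_0=\emptyset$, and obtain $\cR_{i+1}$ by adding to $\cR_i$ every cluster that at least $B-\ell$ splits support given $\cR_i$. The output is $\cR_\infty=\bigcup_i\cR_i$, and $\FWER=\PP[\cR_\infty\not\subseteq\cF]$. We call the case $\ell=0$ the \emph{unanimous rule}.

These rules belong to the family used by \citet{MB15}. For $\gamma\in(0,1]$, let $Q(\gamma)$ be the $\lceil\gamma B\rceil$-th smallest of the $B$ adjusted p-values $p^{C,(b)}m_C^{(b)}(\cR_i)$, divided by $\gamma$. Their two aggregation methods, which come from \citet{MMB09}, add $C$ to $\cR_i$ if
\begin{equation}\label{eq:aggr}
Q(\gamma)\le\alpha,\qquad\mbox{respectively}\qquad(1-\log\gamma)\inf_{\gamma<\gamma'<1}Q(\gamma')\le\alpha .
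\end{equation}
The first of these is our rule with $\gamma=1-\ell/B$ and $\tau=\gamma\alpha$.

\section{Familywise error control}\label{sec:FWER}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define
\[
g_\delta(v)=\Phi\big(\Phi^{-1}(v)+\sqrt2\,\Phi^{-1}(1-\delta)\big),\qquad
\Lambda_\delta(a)=\int_0^ag_\delta(v)\,dv .
\]
If $W_0,W_1$ are jointly normal and standardized with correlation $1/\sqrt2$, conditioning on $W_0$ gives
\begin{equation}\label{eq:copula}
\Lambda_\delta(a)=\PP[\Phi(W_0)\le a,\ \Phi(W_1)>\delta].
\end{equation}
Thus $\Lambda_\delta$ increases strictly from $0$ to $1-\delta$ on $[0,1]$. Let $a(\delta,\tau)$ solve $\Lambda_\delta(a)=(1-\delta)\min(\tau,1)$, and put
\[
\Psi_B(\delta,\tau)=a(\delta,\tau)+\int_{a(\delta,\tau)}^1\big(1-g_\delta(v)\big)^B\,dv .
\]

\begin{theo}\label{th:main}
There is an absolute constant $K$ with the following property. Consider setting (F) or (G) with $n\ge2$ and rotated splits, assume (A1)--(A5), and let
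\[
\tau_n=\tau+\frac{K\log n}{(1-\delta)\sqrt n}.
\]
Then the unanimous rule satisfies
\[
\FWER\le\Psi_B(\delta,\tau_n).
\]
More generally, let $U$ be uniform on $(0,1)$ and, given $U$, let $L$ be binomial with $B$ trials and success probability $g_\delta(U)1\{U>a(\delta,\tau_n)\}$. Then the rule with parameter $\ell$ satisfies $\FWER\le\EE(j-L)_+/(j-\ell)$ for every integer $j>\ell$.
\end{theo}

The bound does not involve $p$, the design, $\beta^0$, $\sigma$ or $\cC$. In contrast to \eqref{eq:old}, $\Psi_B$ decreases with $B$.

\begin{coro}\label{co:level}
Under the assumptions of Theorem~\ref{th:main}, the unanimous rule has the following properties, uniformly over the models and building blocks.
\begin{itemize}
\item[(a)] For all $\alpha,\delta\in(0,1)$ there are $B$ and $\tau\in(0,1)$ with $\Psi_B(\delta,\tau)=\alpha$. For this choice, $\limsup_{n\to\infty}\FWER\le\alpha$. For any fixed smaller threshold, $\FWER\le\alpha$ for all sufficiently large $n$.
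\item[(b)] Take $\tau=n^{-1/4}$ and $B=\lceil\sqrt n\rceil$. If $\PP[\Sb\supseteq S_0]\ge n^{-c}$ for some fixed $0<c<1/4$, then $\FWER\to0$.
\end{itemize}
\end{coro}

Part (b) needs no knowledge of $\delta$. To illustrate part (a), take a screening method that fails half of the time. Then $g_{1/2}(v)=v$ and
\[
\Psi_B(1/2,\tau)=\sqrt\tau+\frac{(1-\sqrt\tau)^{B+1}}{B+1}.
\]
With $B=50$ and $\tau=0.0023$ this is just below $0.05$, whereas \eqref{eq:old} is vacuous. If $\ell$ splits may dissent, the choice $j=2\ell+1$ gives $\FWER\le2\sqrt{\tau_n}+(2\ell+1)/(B+1)$.

\subsection{An inequality for random projections}
A false rejection by the unanimous rule requires data on which no split goes right. The next result shows that the successes of the screening cannot avoid any set of data with non-negligible probability.

\begin{prop}\label{pr:borell}
Let $n\ge2$ and $d\ge1$. Let $Z$ be an $n\times d$ matrix of i.i.d.\ standard normal entries, $O$ a Haar orthogonal matrix and $\xi$ any random element, all independent. Let $G$ be an event determined by $(O,O_{in}Z,\xi)$, with $\PP[G]=1-\delta\in(0,1)$. Then for every measurable $f:\RR^{n\times d}\to[0,1]$,
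\[
\EE[f(Z)1_G]\ge\Lambda_\delta\big(\EE f(Z)\big)-\frac{K\log n}{\sqrt n},
\]
where $K$ is an absolute constant.
\end{prop}

No regularity of $f$ or $G$ is needed. It matters that the remainder is free of $d$, because in setting (G) we take $d=p+1$.

\subsection{Optimality of the bound}
\begin{theo}\label{th:sharp}
Fix $\delta,\tau\in(0,1)$ and $B\ge1$, and consider the unanimous rule with rotated splits, in setting (F) or in setting (G). The supremum of the FWER over all models and building blocks satisfying (A1)--(A5) converges to $\Psi_B(\delta,\tau)$ as $n\to\infty$. If only partial F-tests on the testing half are allowed, the lower limit of this supremum is at least
\begin{equation}\label{eq:Flower}
\Phi\Big(\big(\Phi^{-1}(\delta)+\Phi^{-1}(\tau/2)\big)/\sqrt2\Big).
\end{equation}
\end{theo}

For fixed $\delta$ and $\tau\to0$, both $a(\delta,\tau)$ and \eqref{eq:Flower} equal $\tau^{1/2+o(1)}$. So level $\alpha$ calls for a threshold $\tau=\alpha^{2+o(1)}$, even with F-tests and arbitrarily many splits. The multiplicity adjustment itself is not squared.

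\subsection{What ordinary splits can achieve}
For the original method, the number of splits can be removed from \eqref{eq:old} by an elementary argument.

\begin{theo}\label{th:ord}
Assume (A1)--(A5), with ordinary or rotated splits, and use either rule in \eqref{eq:aggr} with $\alpha,\gamma\in(0,1)$. Then
\[
\FWER\le(1-\delta)\alpha+\delta/\gamma .
\]
The same bound holds for the probability that there is some $B\ge1$ for which the first $B$ splits lead to a false rejection.
\end{theo}

The last statement uses the exchangeable Markov inequality \citep{RM23}, as in \citet{GWR24}. With ordinary splits, a term in $\delta$ has to remain.

\begin{prop}\label{pr:ord}
Let $n\ge4$ be even. Consider ordinary splits and partial F-tests, in setting (F) or in setting (G), and take suprema over all models and building blocks satisfying (A1)--(A5).
\begin{itemize}
\item[(a)] For every $B$ and $\tau$, the supremum of the FWER of the unanimous rule is at least $\delta^2$. The same then holds for every aggregation rule that rejects whenever all adjusted p-values are below some positive threshold.
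\item[(b)] If $\delta<2\gamma<1$, then for either rule in \eqref{eq:aggr} and every $\alpha$, the supremum of the FWER, taken also over $B$, is at least $\delta/\gamma-\delta^2/(4\gamma^2)$.
\end{itemize}
\end{prop}

By (b), the coefficient $1/\gamma$ in Theorem~\ref{th:ord} is optimal for $\gamma<1/2$. By (a), ordinary splits cannot guarantee a level below $25\%$ when $\delta=1/2$, whatever the sample size.

\section{Power with unreliable screening}\label{sec:power}
In setting (G) a rotated split has the law of an ordinary one. So for fixed $\cC$, $B$ and $\tau$, if one ordinary split supports a cluster with probability tending to one, then all $B$ rotated splits do. But a split whose screened set misses a cluster entirely blocks its rejection under the unanimous rule. This can be prevented by discarding splits whose screened model visibly does not fit; see \citet{SB18} for goodness-of-fit tests in this context.

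For $j\notin\Sb$, let $q_j^{(b)}$ be the p-value of the partial F-test for adding variable $j$ to $\Sb$ on the testing half, and let it be $1$ if that test is undefined. The \emph{guarded} procedure replaces \eqref{eq:support} by
\begin{equation}\label{eq:guard}
p^{C,(b)}m_C^{(b)}(\cR)\le\tau/2\qquad\mbox{or}\qquad\min_{j\notin\Sb}q_j^{(b)}\le\tau/(2p).
\end{equation}
In setting (G), write $\sigma^2(T)=\Var(Y_1\mid X_{1j},\,j\in T)$. Given an upper bound $\bar s$ on $|\Sb|$, let
\[
\kappa(C)=\min\big\{\sigma^2(T)/\sigma^2-1:\ T\cap C=\emptyset,\ |T|\le\bar s\big\}.
\]
This is the part of the signal that $\bar s$ variables outside $C$ cannot explain, relative to the noise.

\begin{prop}\label{pr:power}
(a) Theorem~\ref{th:main} and Corollary~\ref{co:level} hold for the guarded procedure.

(b) Consider setting (G), with $\Sigma$ nonsingular and of unit diagonal. Use partial F-tests, $\tau\ge1/n$, $B\le n$ and any screening method with $|\Sb|\le\bar s$. Suppose that $m_C^{(b)}(\cR)\le n$ whenever $\cR$ contains all clusters that strictly contain $C$. Put
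\[
\eta=\frac{\|\beta^0\|_1}{\sigma}\sqrt{\frac{\log(np)}{n}}+\sqrt{\frac{\bar s+\log(np)}{n}} .
\]
There is an absolute constant $K'$ such that, if $\eta\le1/K'$, then with probability at least $1-n^{-2}$ the guarded unanimous rule rejects every $C\in\cC$ with $\kappa(C)\ge K'\eta$.
\end{prop}

The four adjustments named in Section~\ref{sec:blocks} meet the condition on $m_C^{(b)}$, and the tuning of Corollary~\ref{co:level}(b) is allowed. Part (b) uses neither (A2) nor a bound on the eigenvalues of $\Sigma$. We do not claim that the rate $\eta$ is optimal.

\section{Conclusions}
With rotated splits, sequential rejection controls the FWER as soon as the screening succeeds with non-negligible probability. The price is a stricter aggregation, and $\Psi_B$ describes that price exactly for the unanimous rule. Ordinary splits admit no such guarantee.

The results have limits. Gaussian errors are essential for the rotation. We have not computed $K$, so numerical calibration through $\Psi_B$ is justified only asymptotically, although uniformly in the model. When $\delta$ is known to be very small, the rules \eqref{eq:aggr} calibrated by Theorem~\ref{th:ord} may be more powerful than the unanimous rule.

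\section{Appendix}
We write $\lesssim$ for an inequality up to an absolute constant, $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
\begin{proof}
In setting (F) put $Z=\eps/\sigma$. In setting (G) write $\bx=Z_0\Sigma^{1/2}$ with $Z_0$ standard normal, and put $Z=(Z_0,\eps/\sigma)$. In both cases the data are a function of $Z$, and $\Sb$ is a function of $(O^{(b)},O_{in}^{(b)}Z,\xi^{(b)})$.

Call a split \emph{clean} if it supports no $C\in\cC\setminus\cF$ given $\cF$. If a false rejection occurs, there is a step $i$ with $\cR_i\subseteq\cF$ and a cluster $C\in\cR_{i+1}\setminus\cF$. By (A4), every split that supports $C$ given $\cR_i$ also supports it given $\cF$. Hence the number $L'$ of clean splits is at most $\ell$. Given $Z$ the splits are i.i.d., so $L'\sim\Bin(B,\pi(Z))$ with $\pi(Z)=\PP[\mbox{split 1 is clean}\mid Z]$.

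Let $G_0=\{\hat S^{(1)}\supseteq S_0\}$. A cluster disjoint from $\hat S^{(1)}$ is never supported, because $\tau<1$. So (A3), (A5) and a union bound given $\cG^{(1)}$ yield
\begin{equation}\label{eq:onesplit}
\PP[G_0,\ \mbox{split 1 is not clean}]\le\tau\,\PP[G_0].
\end{equation}
Let $G$ be the intersection of $G_0$ with an independent event of probability $(1-\delta)/\PP[G_0]$. Then $\PP[G]=1-\delta$, and \eqref{eq:onesplit} holds with $G$ in place of $G_0$. For $0\le f\le1$ with $\EE f(Z)=a$, Proposition~\ref{pr:borell} gives
\[
\EE[f(Z)\pi(Z)]\ge\EE[f(Z)1_G]-(1-\delta)\tau\ge\Lambda_\delta(a)-(1-\delta)\tau_n .
\]
The left side is also nonnegative. With $\pi^*(v)=g_\delta(v)1\{v>a(\delta,\tau_n)\}$, this means $\EE[f(Z)\pi(Z)]\ge\int_0^a\pi^*(v)\,dv$. For $c\in[0,1]$, the choice $f=1\{\pi<c\}$ gives
\begin{equation}\label{eq:order}
\EE(c-\pi(Z))_+\le\int_0^a(c-\pi^*(v))\,dv\le\EE(c-\pi^*(U))_+ .
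\end{equation}

The function $\psi(y)=\EE(j-\Bin(B,y))_+$ is the Bernstein polynomial of a nonincreasing convex sequence, so $\psi'\le0$ and $\psi''\ge0$ on $[0,1]$. Since
\[
\psi(y)=\psi(1)-\psi'(1)(1-y)_++\int_0^1\psi''(c)(c-y)_+\,dc,
\]
\eqref{eq:order} implies $\EE\psi(\pi(Z))\le\EE\psi(\pi^*(U))$. Therefore
\[
(j-\ell)\,\PP[L'\le\ell]\le\EE(j-L')_+\le\EE(j-L)_+ .
\]
For $\ell=0$ and $j=1$ the right side is $\PP[L=0]=\Psi_B(\delta,\tau_n)$.
\end{proof}

\subsection{Proof of Corollary \ref{co:level}}
\begin{proof}
(a) The function $\tau\mapsto\Psi_B(\delta,\tau)$ is continuous and strictly increasing on $[0,1]$, and equals $1$ at $\tau=1$. Also $\Psi_B(\delta,0)\to0$ as $B\to\infty$, since $g_\delta>0$. This gives the required $B$ and $\tau$, and the claims follow from $\tau_n\to\tau$.

(b) Take $\delta=1-n^{-c}$ and fix $v\in(0,1)$. The normal tail estimate gives $g_\delta(v)=n^{-2c+o(1)}$. Hence $\Lambda_\delta(v)\ge(v/2)g_\delta(v/2)=n^{-2c+o(1)}$, which eventually exceeds $(1-\delta)\tau_n=n^{-c-1/4}+Kn^{-1/2}\log n$. From then on $a(\delta,\tau_n)\le v$, and
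\[
\Psi_B(\delta,\tau_n)\le v+\exp(-Bg_\delta(v))\to v .
\]
Finally let $v\downarrow0$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:borell}}
We reveal the rows of $O_{in}Z$ one at a time. Two lemmas describe a single step. In both, $Z$ is an $N\times d$ standard normal matrix with $N\ge2$, and $\theta$ is an independent uniform unit vector in $\RR^N$. The function $f$ takes values in $[0,1]$, and we put
\[
x=\EE f(Z),\qquad u=\Phi^{-1}(x),\qquad\nu=\nu(x)=x(1-x),\qquad
\Delta=\EE[f(Z)\mid\theta,\theta^TZ]-x .
\]
We have $\Var f(Z)\le\nu$ and $\EE|f(Z)-x|\le2\nu$. For $0<x<1$, Mills' inequality gives
\begin{equation}\label{eq:mills}
(1+|u|)\,\nu\lesssim\varphi(u).
\end{equation}

We use two standard facts \citep[Chapters 4 and 5]{Ja97}. First, identify the $j$-th Wiener chaos of a standard normal vector with the symmetric $j$-tensors. Then conditioning on an orthogonal projection $\Pi$ of the vector acts on that chaos as $\Pi^{\otimes j}$. Second, a polynomial $P$ of degree at most $2$ in normal variables satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$.

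\begin{lemm}\label{le:step}
If $0<x<1$, then $\Delta=H+R$ with
\[
\EE\Delta^2-\frac{\varphi(u)^2}{N}\lesssim\frac{\varphi(u)}{N^{3/2}},\qquad
\EE|H|^3\lesssim\frac{\nu^2}{N^{3/2}},\qquad
\EE R^2\le\frac{9\nu}{N^2}.
\]
\end{lemm}

\begin{proof}
\emph{Step 1: decomposition.} For fixed $\theta$, let $\cT_\theta$ be conditional expectation given $\theta^TZ$, and let $\cT$ be its average over $\theta$. On the $j$-th chaos, viewed inside $(\RR^N)^{\otimes j}\otimes(\RR^d)^{\otimes j}$, the operator $\cT$ acts as $D_j\otimes\mathrm{Id}$, where $D_j=\EE(\theta\theta^T)^{\otimes j}$. Clearly $D_1=I/N$. For symmetric tensors $A_2$ and $A_3$ of orders $2$ and $3$, Wick's formula gives
\[
\EE\langle A_2,\theta^{\otimes2}\rangle^2=\frac{(\tr A_2)^2+2|A_2|^2}{N(N+2)},\qquad
\EE\langle A_3,\theta^{\otimes3}\rangle^2=\frac{9\sum_i(\sum_k(A_3)_{ikk})^2+6|A_3|^2}{N(N+2)(N+4)} .
\]
Each $D_j$ vanishes on the orthogonal complement of the symmetric tensors. So $D_2$ has eigenvalue $1/N$ on $I_N$ and norm at most $2/N^2$ on the orthogonal complement of $I_N$. By Cauchy--Schwarz, $D_3$ has norm at most $9/N^2$. The same bound holds for all $j\ge3$, because $(\theta\theta^T)^{\otimes j}\preceq(\theta\theta^T)^{\otimes3}\otimes\mathrm{Id}$.

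It follows that $\cT$ is multiplication by $1/N$ on the space $\mathcal{H}$ of polynomials
\[
P(Z)=\langle A,Z\rangle+\tr(ZMZ^T)-N\tr M,\qquad A\in\RR^{N\times d},\quad M=M^T\in\RR^{d\times d},
\]
and that $\cT$ has norm at most $9/N^2$ on the centered functions orthogonal to $\mathcal{H}$. Let $P$ be the orthogonal projection of $f$ on $\mathcal{H}$, and put
\[
\omega^2=\EE P^2=|A|^2+2N|M|^2,\qquad H=\cT_\theta P,\qquad R=\cT_\theta(f-x-P).
\]
Each $\cT_\theta$ is an orthogonal projection. Averaging over $\theta$ therefore gives
\begin{equation}\label{eq:HR}
\EE H^2=\omega^2/N,\qquad\EE HR=0,\qquad\EE R^2\le9\nu/N^2 .
\end{equation}
If $\omega=0$ the lemma follows from \eqref{eq:mills}, so assume $\omega>0$.

\emph{Step 2: the third moment.} By H\"older's inequality,
\[
\omega^2=\EE[(f-x)P]\le\|f-x\|_{3/2}\|P\|_3\le(2\nu)^{2/3}\,2\omega ,
\]
so $\omega^3\lesssim\nu^2$. The vector $z=Z^T\theta$ is standard normal and independent of $\theta$, and $H=\langle A^T\theta,z\rangle+z^TMz-\tr M$. The formula for $A_2=AA^T$ gives $\EE|A^T\theta|^4\le3|A|^4/N^2$. Conditioning on $\theta$, we obtain
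\[
\EE H^4\le81\,\EE\big(|A^T\theta|^2+2|M|^2\big)^2\lesssim\omega^4/N^2 .
\]
Hence $\EE|H|^3\lesssim\omega^3N^{-3/2}\lesssim\nu^2N^{-3/2}$.

\emph{Step 3: the variance.} We couple $P$ with a normal variable by martingale embedding, following the idea of \citet{EMZ20}. Let $Z(t)$ be a standard Brownian motion in $\RR^{N\times d}$ with $Z(1)=Z$. Put $J_t=A+2Z(t)M$ and $\mu_t^2=\EE|J_t|^2$. For $t>0$, $J_t\neq0$ almost surely. By It\^o's formula, $P=\int_0^1\langle J_t,dZ(t)\rangle$. By L\'evy's characterization,
\[
P'=\int_0^1\mu_t\,\langle J_t/|J_t|,dZ(t)\rangle
\]
has law $\mathcal{N}(0,\omega^2)$. Since $|J_t|$ is a $2|M|$-Lipschitz function of $Z(t)$, the Gaussian Poincar\'e inequality gives
\[
\EE(|J_t|-\mu_t)^2=2\mu_t(\mu_t-\EE|J_t|)\le2\Var|J_t|\le8t|M|^2 .
\]
Thus $\EE(P-P')^2\le4|M|^2\le2\omega^2/N$. Among $[0,1]$-valued variables with mean $x$, the covariance with $P'$ is largest for the indicator of an upper tail of $P'$, and then equals $\omega\varphi(u)$. Therefore
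\[
\omega^2=\EE[(f-x)P']+\EE[(f-x)(P-P')]\le\omega\varphi(u)+\omega\sqrt{2\nu/N}.
\]
Together with \eqref{eq:HR}, this gives $\EE\Delta^2\le(\varphi(u)+\sqrt{2\nu/N})^2/N+9\nu/N^2$. The first claim now follows from \eqref{eq:mills}.
\end{proof}

Fix $c\in(0,1)$. For $t>0$ write $s=e^{-t/2}$ and $r=\sqrt{1-e^{-t}}$. With $W$ standard normal, define
\[
V(t,x)=\EE\Big(c-\Phi\Big(\frac{\Phi^{-1}(x)+rW}{s}\Big)\Big)_+ .
\]
This extends continuously to $x\in[0,1]$ by $V(t,0)=c$ and $V(t,1)=0$. The variable subtracted from $c$ has mean $x$, so $V(t,x)\ge(c-x)_+$ by Jensen's inequality.

\begin{lemm}\label{le:V}
For all $t>0$,
\[
\EE V(t,x+\Delta)-V(t+1/N,x)\lesssim\frac{1}{r^2N^{3/2}}+\frac{1}{r^3N^2}.
\]
\end{lemm}

\begin{proof}
If $x\in\{0,1\}$ the left side is zero, so let $0<x<1$. Put $y=(\Phi^{-1}(c)-su)/r$. The integrand defining $V$ is positive exactly when $(W+ru)/s<y$. We differentiate under the integral, using
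\[
\varphi\Big(\frac{u+rw}{s}\Big)\varphi(w)=\varphi(u)\varphi\Big(\frac{w+ru}{s}\Big),\qquad
\frac{\partial}{\partial t}\,\frac{u+rw}{s}=\frac{w+ru}{2rs}.
\]
This gives $V_x=-\Phi(y)$ and $V_t=s\varphi(u)\varphi(y)/(2r)$. Differentiating again,
\[
V_{xx}=\frac{s\varphi(y)}{r\varphi(u)},\qquad
V_{xxx}=\frac{V_{xx}}{\varphi(u)}\Big(\frac{sy}{r}+u\Big),\qquad
V_{tt}=V_t\,\frac{s^2y^2-1-rsuy}{2r^2}.
\]
In particular $V_t=\varphi(u)^2V_{xx}/2$. By \eqref{eq:mills}, uniformly in $c$,
\begin{equation}\label{eq:der}
0\le V_{xx}\lesssim\frac1{r\varphi(u)}\lesssim\frac1{r\nu},\qquad
|V_{xxx}|\lesssim\frac1{r^2\nu^2},\qquad|V_{tt}|\lesssim\frac1{r^3}.
\end{equation}

Let $E=V(t,x+\Delta)-V-V_x\Delta-V_{xx}\Delta^2/2$, where $V$ and its derivatives are taken at $(t,x)$. By Taylor's formula,
\[
E\le\Delta^2\int_0^1(1-\lambda)V_{xx}(t,x+\lambda\Delta)\,d\lambda,\qquad
E=\frac{\Delta^3}2\int_0^1(1-\lambda)^2V_{xxx}(t,x+\lambda\Delta)\,d\lambda .
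\]
Since $x+\Delta\in[0,1]$ and $\nu(\cdot)$ is concave, $\nu(x+\lambda\Delta)\ge(1-\lambda)\nu(x)$. So \eqref{eq:der} gives
\[
E\lesssim\min\Big(\frac{\Delta^2}{r\nu},\frac{|\Delta|^3}{r^2\nu^2}\Big)\lesssim\frac{R^2}{r\nu}+\frac{|H|^3}{r^2\nu^2},
\]
where the last step uses $|\Delta|\le2\max(|H|,|R|)$. By Lemma~\ref{le:step}, $\EE E\lesssim r^{-2}N^{-3/2}$. The same lemma and \eqref{eq:der} give $V_{xx}\EE\Delta^2/2-V_t/N\lesssim r^{-1}N^{-3/2}$. As $\EE\Delta=0$, we conclude that
\[
\EE V(t,x+\Delta)-V-V_t/N\lesssim r^{-2}N^{-3/2}.
\]
Finally, $r$ increases with $t$, so the bound on $V_{tt}$ gives $V+V_t/N-V(t+1/N,x)\lesssim r^{-3}N^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:borell}]
Now $Z$ is $n\times d$ again. Let $a=\EE f(Z)$; we may assume $0<a<1$. Let $\theta_1,\dots,\theta_n$ be the rows of $O$, and put
\[
x_k=\EE[f(Z)\mid\theta_i,\ \theta_i^TZ,\ i\le k],\qquad
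t_k=\frac1n+\sum_{i=k}^{n_1-1}\frac1{n-i},\qquad0\le k\le n_1 .
\]
Condition on the first $k<n_1$ steps, and choose an orthonormal basis of the orthogonal complement of $\theta_1,\dots,\theta_k$. In this basis the unrevealed part of $Z$ is a standard normal $N\times d$ matrix with $N=n-k>n/2$, and $\theta_{k+1}$ is an independent uniform unit vector. So Lemma~\ref{le:V} applies conditionally, with $x=x_k$, $x+\Delta=x_{k+1}$ and $t=t_{k+1}$. Since $(n_1-k)/n\le t_{k+1}\le t_0\le\log2+1/n$, we have $r^{-2}\lesssim n/(n_1-k)$. Summing over $k$,
\[
\EE V(t_{n_1},x_{n_1})-V(t_0,a)\lesssim\frac1{\sqrt n}\sum_{j=1}^{n_1}\big(j^{-1}+j^{-3/2}\big)\lesssim\frac{\log n}{\sqrt n}.
\]
Moreover $V_t\ge0$, and $V_t\le1$ for $t\ge\log2$, so $V(t_0,a)\le V(\log2,a)+1/n$. With $\Gamma=\Phi(\sqrt2\,\Phi^{-1}(a)+W)$, we have shown that
\[
\EE(c-x_{n_1})_+\le\EE(c-\Gamma)_++Kn^{-1/2}\log n\qquad\mbox{for all }c\in(0,1).
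\]

Given $(O_{in},O_{in}Z)$, the pair $(O_{out},\xi)$ is independent of $Z$. Hence
\[
\EE[f(Z)1_G]=\EE[x_{n_1}1_G]\ge c(1-\delta)-\EE(c-x_{n_1})_+ .
\]
Choose $c$ as the $(1-\delta)$-quantile of $\Gamma$. With $W'$ a further independent standard normal variable,
\[
c(1-\delta)-\EE(c-\Gamma)_+=\EE[\Gamma1\{\Gamma<c\}]
=\PP\Big[\frac{W'-W}{\sqrt2}\le\Phi^{-1}(a),\ -W>\Phi^{-1}(\delta)\Big].
\]
By \eqref{eq:copula} this equals $\Lambda_\delta(a)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}
\begin{proof}
The upper bound follows from Theorem~\ref{th:main}. For the lower bounds take $n\ge5$, $p=2$, $\beta^0=(1,0)^T$, $\sigma=1$, $\cC=\{\{2\}\}$ and all adjustments equal to $1$. The columns are $X_1$ and $X_2=X_1+w$. In setting (F), $X_1$ and $w$ are orthogonal vectors of length $\sqrt n$. In setting (G) they are independent standard normal vectors. Put
\[
W_0=\frac{\langle w,\eps\rangle}{|w|},\qquad
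W_b=\frac{\langle O_{in}^{(b)}w,O_{in}^{(b)}\eps\rangle}{|O_{in}^{(b)}w|},\qquad
\rho_b=\frac{|O_{in}^{(b)}w|}{|w|}.
\]
Since $\eps=\by-X_1$, the variable $W_b$ is a function of the screening half. Let $\Sb=\{1,2\}$ if $\Phi(W_b)>\delta$, and $\Sb=\{2\}$ otherwise. Then (A1), (A2), (A4) and (A5) hold.

Given $\bx$ and the rotations, $(W_0,\dots,W_B)$ is a centered normal vector with unit variances, and $\Cov(W_0,W_b)=\rho_b$. The projection of $w/|w|$ on the row space of $O_{in}^{(b)}$ is $\rho_b^2w/|w|+\rho_b(1-\rho_b^2)^{1/2}\vartheta_b$, where the $\vartheta_b$ are independent uniform unit vectors orthogonal to $w$. Thus $\rho_b^2\to1/2$ and $\Cov(W_b,W_{b'})\to1/2$ in probability, for $1\le b<b'\le B$. In the limit law, the events $\{\Phi(W_b)>\delta\}$ are independent given $\Phi(W_0)=v$, each with probability $g_\delta(v)$.

If $\Sb=\{2\}$, use the F-test on the testing half. The Gram matrix of $O_{out}^{(b)}(X_1,w,\eps)$, divided by $n_2$, tends to $I_3$ in probability. So the correlation of $\by$ and $X_2$ on that half tends to $1/2$, and the p-value tends to $0$.

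If $\Sb=\{1,2\}$, use the p-value $F_{\rho_b}(W_0)$. Here $F_\rho$ is the distribution function of the first component of a standardized normal pair with correlation $\rho$, given that the second exceeds $\Phi^{-1}(\delta)$. This p-value satisfies (A3) with equality. The quantile $F_\rho^{-1}(\tau)$ is continuous in $\rho$, and by \eqref{eq:copula} it equals $\Phi^{-1}(a(\delta,\tau))$ at $\rho=1/\sqrt2$. In the limit, $\{2\}$ is therefore rejected exactly when $\Phi(W_0)\le a(\delta,\tau)$ or all $B$ screenings fail. This has probability $\Psi_B(\delta,\tau)$.

For \eqref{eq:Flower}, use the F-test also when $\Sb=\{1,2\}$. Its t-statistic is
\[
\frac{\langle O_{out}^{(b)}w,O_{out}^{(b)}\eps\rangle}{|O_{out}^{(b)}w|}+o_P(1)=\sqrt2\,W_0-W_b+o_P(1).
\]
If $\sqrt2\,W_0<\Phi^{-1}(\delta)+\Phi^{-1}(\tau/2)$, then $\sqrt2\,W_0-W_b<\Phi^{-1}(\tau/2)$ in every split with $\Sb=\{1,2\}$. Outside an event of vanishing probability, all splits then support $\{2\}$.
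\end{proof}

\subsection{Proof of Theorem \ref{th:ord}}
\begin{proof}
For the first rule put $h(x)=1\{x\le\gamma\alpha\}/\gamma$. For the second put $\alpha'=\alpha/(1-\log\gamma)$ and $h(x)=\min(1/\gamma,\alpha'/x)1\{x\le\alpha'\}$. In both cases $h$ is nonincreasing, is at most $1/\gamma$, vanishes on $[1,\infty]$ and has integral $\alpha$.

If a rule rejects, the average of $h$ over the adjusted p-values is at least $1$. This is clear for the first rule. For the second, there is an integer $k\ge\gamma B$ such that $k$ adjusted p-values are at most $\alpha'k/B$, and $h\ge B/k$ at each of them.

Let $h_b$ be the maximum of $h(p^{C,(b)}m_C^{(b)}(\cF))$ over $C\in\cC\setminus\cF$, with $\max\emptyset=0$. At the first false rejection, (A4) shows that $B^{-1}\sum_{b\le B}h_b\ge1$. On $\{\Sb\supseteq S_0\}$, (A3) and (A5) give
\[
\EE[h_b\mid\cG^{(b)}]\le\sum_{C\in\cC\setminus\cF}\frac{\alpha\,1\{C\cap\Sb\neq\emptyset\}}{m_C^{(b)}(\cF)}\le\alpha .
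\]
Otherwise $h_b\le1/\gamma$. As $\alpha\le1/\gamma$, it follows that $\EE h_b\le(1-\delta)\alpha+\delta/\gamma$. The $h_b$ are exchangeable, so their running averages form a nonnegative reverse martingale. Its maximal inequality gives $\PP[B^{-1}\sum_{b\le B}h_b\ge1\mbox{ for some }B]\le\EE h_1$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:ord}}
\begin{proof}
Take $p=2$, $\beta^0=(1,0)^T$, $\cC=\{\{2\}\}$, adjustments equal to $1$, and $X_2=X_1+\sigma w$. In setting (F), $X_1$ is the vector of ones and $w$ is a fixed nonconstant vector. In setting (G) they are independent standard normal vectors. In both cases the $Y_i$ are i.i.d.\ with a continuous law. The screening will return $\{1\}$ or $\{2\}$. As $\sigma\to0$, the F-test p-value in the model $\{2\}$ tends to $0$ in probability, simultaneously for the finitely many possible testing halves.

(a) Return $\{2\}$ exactly when all $Y_i$ in the screening half are at most $t$, where $\PP[Y_1\le t]^{n/2}=\delta$. With probability $\delta^2$ all $n$ responses are at most $t$, and then every split returns $\{2\}$. Now let $\sigma\to0$.

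(b) Let $\gamma<\gamma'<1/2$. Choose $t$ so that a given half contains a response above $t$ with probability $\delta/(2\gamma')$. Return $\{2\}$ exactly when the screening half contains such a response and an independent coin with success probability $2\gamma'$ succeeds. Then (A2) holds. With probability $1-(1-\delta/(2\gamma'))^2$, some response exceeds $t$. Given such data, the splits return $\{2\}$ independently, each with probability at least $\gamma'$. Let $\sigma\to0$, then $B\to\infty$, and then $\gamma'\downarrow\gamma$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:power}}
\begin{proof}
(a) Section~\ref{app:main} uses only two properties of the notion of support: it is monotone in $\cR$, and it satisfies \eqref{eq:onesplit}. Monotonicity is clear for \eqref{eq:guard}. When $\Sb\supseteq S_0$, the $q_j^{(b)}$ are valid given $\bx$, $O^{(b)}$, $\xi^{(b)}$ and the screening half. So each alternative in \eqref{eq:guard} contributes at most $\tau\PP[G_0]/2$ to the left side of \eqref{eq:onesplit}.

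(b) Put $\lambda=K_1\sqrt{\log(np)/n}$ and $\zeta=K_1\sqrt{(\bar s+\log(np))/n}$, with $K_1$ a large absolute constant. Take $K'$ much larger than $K_1$. Then $n$ is large, the numbers $\lambda$, $\zeta$ and $\lambda\|\beta^0\|_1/\sigma$ are small, and all residual degrees of freedom below are at least $n/4$. We use the bound
\begin{equation}\label{eq:chi}
\PP[|\chi^2_k/k-1|>t]\le2e^{-kt^2/8},\qquad0<t<1.
\end{equation}
Fix a split and condition on $\Sb=S$. The testing half still consists of $n_2$ i.i.d.\ Gaussian rows. For $j\notin S$, let $\varrho_j$ be the population partial correlation of the response and variable $j$ given $S$.

\emph{Case 1: $|\varrho_j|>2\lambda$ for some $j$.} The sample partial correlation $\hat\varrho_j$ is distributed as the uncentered correlation of $n_2-|S|$ independent standardized normal pairs with correlation $\varrho_j$. Apply \eqref{eq:chi} with $t=\lambda/2$ to the two coordinates, their sum and their difference. This gives $\PP[|\hat\varrho_j-\varrho_j|>\lambda]\le1/(pn^3)$, whatever the value of $\varrho_j$. The case of zero correlation shows that $|\hat\varrho_j|>\lambda$ implies $q_j^{(b)}\le1/(pn^3)\le\tau/(2p)$. Hence, with probability at least $1-n^{-3}$, the split supports every cluster.

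\emph{Case 2: $|\varrho_j|\le2\lambda$ for all $j\notin S$.} Let $e$ be the population residual of $Y_1$ given the variables in $S$. Then
\[
\sigma^2(S)-\sigma^2=\sum_{j\notin S}\beta_j^0\Cov(e,X_{1j})\le2\lambda\|\beta^0\|_1\sigma(S),
\]
so $\sigma(S)\le\sigma+2\lambda\|\beta^0\|_1$. For every $C$ with $\kappa(C)\ge K'\eta$, it follows that
\begin{equation}\label{eq:ratio}
\frac{\sigma^2(S\setminus C)}{\sigma^2(S)}\ge\frac{1+K'\eta}{(1+2\lambda\|\beta^0\|_1/\sigma)^2}>\Big(\frac{1+\zeta}{1-\zeta}\Big)^2 .
\end{equation}
In particular $C\cap S\neq\emptyset$.

Let $\hat\sigma^2(T)$ be the residual mean square of model $T$ on the testing half. The ratio $\hat\sigma^2(T)/\sigma^2(T)$ is a $\chi^2$ variable divided by its degrees of freedom. By \eqref{eq:chi} and a union bound, with probability at least $1-n^{-3}$ it lies within $\zeta$ of $1$ for all of the at most $2^{\bar s}$ sets $T\subseteq S$. On that event, \eqref{eq:ratio} gives $\hat\sigma^2(S\setminus C)/\hat\sigma^2(S)>(1+\zeta)/(1-\zeta)$. The F-statistic is an increasing function of this ratio. By \eqref{eq:chi}, such a value has probability at most $2n^{-3}$ under the null hypothesis. So $np^{C,(b)}\le2n^{-2}\le\tau/2$, simultaneously for all these $C$.

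Now take a union bound over the $B\le n$ splits. With probability at least $1-n^{-2}$, every split supports every $C$ with $\kappa(C)\ge K'\eta$ as soon as the clusters strictly containing $C$ have been rejected. Since $\kappa$ is monotone under inclusion, induction from the largest clusters downwards shows that all these clusters are rejected.
\end{proof}

\end{document}
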